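# A short proof of the oracle inequality for tapered log-periodogram regression of a fractional Gaussian process

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian processes, Long range dependence, Log-periodogram, Model selection, Coupling.

**AMS Subject Classification:** 62G05, 62G08, 62M15

## Abstract

We consider a stationary Gaussian process with spectral density $|1-e^{ix}|^{-2d}e^{l^*(x)}$, where $|d|\le\delta<1/2$ and $l^*$ is bounded and locally Lipschitz away from zero, with a constant of order $1/|x|$. Soulier (2001) proved an oracle inequality for the penalized regression estimate of its log-spectrum based on the tapered periodogram. We give a short, self-contained proof. For a fixed pooling number, the regression errors are coupled with i.i.d. variables so that the expected sum of the squared differences is bounded uniformly in the sample size. A sixth moment bound for quadratic forms then gives the inequality. It holds for every penalty constant larger than $3/2$, which includes Mallows' choice, and without restriction on the largest model.

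## 1 Introduction

Consider $n$ consecutive observations of a centered stationary Gaussian process $X$, with $\mathbb E[X_0X_t]=\int_{-\pi}^{\pi}f(x)e^{itx}dx$. We assume that the log-spectrum $l=\log f$ has the form

$$l=dg+l^*,\qquad g(x)=-2\log|1-e^{ix}|,\qquad |d|\le\delta<1/2. \tag{1.1}$$

The function $l^*$ belongs to the class $\mathcal L^*(M)$ of even $2\pi$-periodic functions such that

$$|l^*(x)|\le M,\qquad |l^*(x)-l^*(y)|\le M\frac{|x-y|}{|x|\wedge|y|}\quad(0<|x|,|y|\le\pi). \tag{1.2}$$

This model contains the causal invertible Gaussian ARFIMA processes. The process has long memory when $d>0$.

One can estimate $l$ by regressing the log-periodogram on $g$ and on $p$ cosines, and $p$ must then be chosen from the data. Moulines and Soulier (2000) proved that Mallows' criterion is asymptotically optimal in probability, for the ordinary periodogram and for $l^*$ with infinitely many nonzero Fourier coefficients. Soulier (2001, Theorem 3) obtained a nonasymptotic risk bound for the tapered periodogram and a larger penalty. This is the result that we reprove.

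The difficulty is that the regression errors are dependent and not identically distributed. The original proof, the only one we know, relies on covariance bounds for pairs of Fourier transforms and on an exponential inequality for weighted sums of the errors. These are imported from work that goes back to Robinson (1995) and Giraitis, Robinson and Samarov (2000). It also uses a sup-norm bound for the part of $g$ orthogonal to the cosines, and a chaining argument.

None of these is needed here. We write $X$ as a filtered white noise and compare the two log-periodograms, one block of frequencies at a time. A single integral estimate shows that the mean square difference in the $k$-th block is $O(k^{-6/5})$. This is summable and projections are contractions, so the dependence costs $O(1/n)$ in all the models simultaneously. Beyond elementary facts, the only result used without proof is Burkholder's martingale inequality.

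The ingredients have a history. The comparison with the periodogram of the underlying noise is due to Bartlett (1955). It was applied to the log-periodogram by Chen and Hannan (1980), and under long memory by Velasco (2000) and Hurvich, Moulines and Soulier (2002). As Faÿ (2008) explains, for general linear processes it yields limit theorems but usually not moments. In the Gaussian case, Moulines and Soulier (1999) split the errors into a small remainder and log-gamma variables, which remain dependent. The treatment of model selection through moments of quadratic forms follows Li (1987) and Baraud (2000), and the moment bound is Whittle's (1960). Our contribution is the observation that, with the taper, Bartlett's comparison gives *independent* variables and a remainder with bounded expected sum of squares, and that this suffices for the oracle inequality.

## 2 Log-periodogram regression

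We use the estimate of Soulier (2001). Fix a pooling number $m\ge1$, let $n\ge6m$, and set

$$K=\Big\lfloor\frac{n-2m}{4m}\Big\rfloor,\qquad x_j=\frac{2\pi j}{n},\qquad y_k=\frac{(2k-1)\pi}{2K},\qquad J_k=\{2t:\ m(k-1)<t\le mk\},$$

for $1\le k\le K$. With the taper $\tau_t=1-e^{2i\pi t/n}$ of Hurvich and Chen (2000), the discrete Fourier transform of $X$ is

$$d^X(x)=(4\pi n)^{-1/2}\sum_{t=1}^n\tau_tX_te^{itx}.$$

Let $\psi$ be the digamma function. The responses and the errors of the regression are

$$Y_k=\log\Big(\sum_{j\in J_k}|d^X(x_j)|^2\Big)-\psi(m),\qquad \epsilon_k=Y_k-l(y_k).$$

A function $\phi$ is identified with the vector $(\phi(y_k))_{1\le k\le K}$. We write $|\cdot|$ for the Euclidean norm, and $\|u\|_n^2=(2\pi/K)|u|^2$ for $u\in\mathbb R^K$. Put $h_0=(2\pi)^{-1/2}$ and $h_j(x)=\pi^{-1/2}\cos(jx)$ for $j\ge1$. Let $\Pi_p$ be the orthogonal projection of $\mathbb R^K$ on the span of $g,h_0,\dots,h_{p-1}$. The least squares estimate of order $p$ is $\hat l_p=\Pi_pY$.

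If $\xi$ has the $\Gamma(m,1)$ distribution, we call the law of $\log\xi-\psi(m)$ the *centered log-gamma law*. It has mean zero, variance $\sigma^2:=\psi'(m)$, and finite moments of every order.

**Theorem 1** *Let $\delta\in[0,1/2)$, $M>0$ and $m\ge1$. There is a constant $C(\delta,M,m)$ with the following property. If $n\ge6m$ and $X$ is a centered stationary Gaussian process satisfying (1.1) and (1.2), then $X$ can be realized on the same probability space as i.i.d. centered log-gamma variables $\eta_1,\dots,\eta_K$ in such a way that*

$$\mathbb E\sum_{k=1}^K(\epsilon_k-\eta_k)^2\le C(\delta,M,m). \tag{2.1}$$

The proof is given in section 5.1.

## 3 Adaptive estimation

For $\kappa>0$ and an integer $p^*\ge1$, define

$$\mathrm{pen}(p)=2\pi\kappa\psi'(m)\,p/K,\qquad \hat p=\arg\min_{1\le p\le p^*}\big\{\|Y-\hat l_p\|_n^2+\mathrm{pen}(p)\big\}, \tag{3.1}$$

with ties resolved by any fixed rule. Mallows' criterion corresponds to $\kappa=2$.

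**Theorem 2** *Let $\delta\in[0,1/2)$, $M>0$, $m\ge1$ and $\kappa>3/2$. There is a constant $C(\delta,M,m,\kappa)$ such that, for all $n\ge6m$, all $p^*\ge1$ and every centered stationary Gaussian process satisfying (1.1) and (1.2),*

$$\mathbb E\|\hat l_{\hat p}-l\|_n^2\le\min_{1\le p\le p^*}\big\{3\|l-\Pi_pl\|_n^2+2\,\mathrm{pen}(p)\big\}+\frac{C(\delta,M,m,\kappa)}{K}. \tag{3.2}$$

**Remarks**

- Theorem 3 of Soulier (2001) bounds the same risk by $4\min_p\{\|l-\Pi_pl\|_n^2+\mathrm{pen}(p)\}+C/K$. It assumes that $p^*=\sqrt K/\log K$, that $l^*$ lies in a compact subclass of $\mathcal L^*(M)$, and that $\kappa$ equals a suitable $\kappa_m$. The value of $\kappa_m$ given there exceeds $9\cdot10^4$. Theorem 2 therefore contains that result.
- The criterion displayed in equation (3.1) of that paper lacks the factor $\pi$ which appears in its proof. We follow the proof. The other reading amounts to replacing $\kappa_m$ by $\kappa_m/\pi$ in the criterion, and is also covered by (3.2).

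The adaptive rates follow. Let $\mathcal S(\beta,L)$ and $\mathcal A(\gamma,L)$ be the sets of functions $\sum_{j\ge0}\theta_jh_j$ such that, respectively,

$$\theta_0^2+\sum_{j\ge1}j^{2\beta}\theta_j^2\le L^2\qquad\text{and}\qquad\sum_{j\ge0}e^{2\gamma j}\theta_j^2\le L^2.$$

**Corollary 3.1** *Fix $m\ge1$, $\kappa>3/2$, $\delta\in[0,1/2)$, $\beta_*>1/2$ and $\gamma,L,M>0$. Let $p^*=p_n^*\ge\lfloor\sqrt K/\log K\rfloor$. For centered stationary Gaussian processes satisfying (1.1),*

$$\limsup_{n\to\infty}\ \sup_{\beta\ge\beta_*}\ \sup_{|d|\le\delta}\ \sup_{l^*\in\mathcal S(\beta,L)\cap\mathcal L^*(M)}n^{\frac{2\beta}{2\beta+1}}\,\mathbb E\|\hat l_{\hat p}-l\|_n^2<\infty,$$

$$\limsup_{n\to\infty}\ \sup_{|d|\le\delta}\ \sup_{l^*\in\mathcal A(\gamma,L)}\frac n{\log n}\,\mathbb E\|\hat l_{\hat p}-l\|_n^2<\infty.$$

These rates match the minimax lower bounds of Soulier (2001, Theorem 1), which we do not reprove.

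## 4 Conclusion

In the Gaussian model (1.1)–(1.2), tapered log-periodogram regression is a regression with i.i.d. noise, up to a perturbation of mean square norm $O(1/n)$. The oracle inequality uses nothing else about the process. Nor does it use the form of the regressors, except that the models are nested and that the $p$-th has dimension at most $p+1$.

Two questions are not addressed.

- We do not treat the ordinary periodogram. The proof of Lemma 5.1 uses the decay of the tapered kernel.
- We do not obtain adaptation with the exact minimax constant.

## 5 Technical material

The letters $C$ and $c$ denote positive constants which depend only on $\delta$, $M$ and $m$, and in section 5.2 also on $\kappa$. Integrals without limits are over $[-\pi,\pi]$. Define

$$D_j(x)=(4\pi n)^{-1/2}\sum_{t=1}^n\tau_te^{it(x_j-x)},\qquad w_k(x)=\sqrt{f(x)/f(y_k)}.$$

Since $\sum_t|\tau_t|^2=2n$, we have $\int|D_j|^2=1$. The assumptions on $f$ enter through the following estimate.

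**Lemma 5.1** *Under (1.1) and (1.2), for $1\le k\le K$, $j\in J_k$ and either sign,*

$$\int|D_j|^2\,(w_k^{\pm1}-1)^2\le Ck^{-2}.$$

**Proof of Lemma 5.1** We first recall the kernel bound of Hurvich and Chen (2000). Summing two geometric series gives

$$\Big|\sum_{t=1}^n\tau_te^{itu}\Big|=\frac{|\sin(nu/2)|\,\sin(\pi/n)}{|\sin(u/2)\,\sin(u/2+\pi/n)|}.$$

If $4\pi/n\le|u|\le\pi$, both arguments in the denominator have modulus in $[|u|/4,3\pi/4]$, so this expression is at most $C/(nu^2)$. The sum is also bounded by $2n$. Hence it is at most $Cn(1+n|u|)^{-2}$ on $[-\pi,\pi]$.

Write $y=y_k$. Since $0\le n-4mK<6m$, we have $|x_j-y|\le C/n$ and $ny\ge2\pi k$. For $|x|\le\pi$, the distance from $x_j-x$ to $2\pi\mathbb Z$ is at least $\big||x|-x_j\big|$. Therefore

$$|D_j(x)|^2\le Cn\big(1+n\big||x|-y\big|\big)^{-4}. \tag{5.1}$$

Now let $0<x\le\pi$ and $r=\max(x/y,y/x)$. On $(0,\pi]$, $\sin(x/2)$ increases and $\sin(x/2)/x$ decreases, so $|g(x)-g(y)|\le2\log r$. With (1.2), this gives

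$$|\log w_k(x)|\le\delta\log r+\tfrac M2\min(2,r-1).$$

Thus $|w_k^{\pm1}(x)-1|$ is at most $C(r-1)$ if $r\le2$, and at most $e^Mr^\delta$ for every $r$. It follows that

$$|w_k^{\pm1}(x)-1|\le\begin{cases}C|x-y|/y&\text{if }x\ge y/2,\\ C(y/x)^\delta&\text{if }x<y/2.\end{cases}$$

Since $w_k$ is even and $2\delta<1$, (5.1) shows that the integral in the lemma is at most

$$\frac C{y^2}\int_{-\infty}^{\infty}\frac{nu^2\,du}{(1+n|u|)^4}+\frac{Cn}{(ny)^4}\int_0^{y/2}\Big(\frac yx\Big)^{2\delta}dx\le\frac C{(ny)^2}+\frac C{(ny)^3}\le\frac C{k^2}.\qquad\square$$

### 5.1 Proof of Theorem 1

*The coupling.* Let $(Z_t)_{t\in\mathbb Z}$ be i.i.d. $N(0,2\pi)$, so that $Z$ has spectral density $1$. The function $\sqrt f$ is even and square integrable. We may therefore take $X_t=\sum_sc_sZ_{t-s}$, where the $c_s=(2\pi)^{-1}\int\sqrt{f(x)}\,e^{isx}dx$ are real. For real $a,b$, the process $aX+bZ$ has spectral density $(a\sqrt f+b)^2$. Hence, for complex $v_1,\dots,v_n$ and $V(x)=\sum_tv_te^{-itx}$,

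$$\mathbb E\Big|\sum_{t=1}^nv_t(aX_t+bZ_t)\Big|^2=\int|V|^2\,(a\sqrt f+b)^2. \tag{5.2}$$

Consider the Gaussian vectors of $\mathbb C^m$

$$A_k=f(y_k)^{-1/2}\big(d^X(x_j)\big)_{j\in J_k},\qquad B_k=\big(d^Z(x_j)\big)_{j\in J_k}.$$

Then $\epsilon_k=\log|A_k|^2-\psi(m)$. By (5.2) and Lemma 5.1, $\mathbb E|A_k-B_k|^2\le Ck^{-2}$. Since $A_k-B_k$ is a centered Gaussian vector,

$$\mathbb E|A_k-B_k|^6\le Ck^{-6}. \tag{5.3}$$

Put $\omega_j=(2\pi n)^{-1/2}\sum_{t=1}^nZ_te^{itx_j}$, so that $d^Z(x_j)=(\omega_j-\omega_{j+1})/\sqrt2$. The variables $\omega_j$, $1\le j\le n/2$, are independent. For $j<n/2$, their real and imaginary parts are independent $N(0,1/2)$.

The indices $j\in\bigcup_kJ_k$ are even, so the pairs $\{j,j+1\}$ are disjoint. They satisfy $j+1\le n/2$, with strict inequality when $k<K$. Consequently

$$\eta_k=\log|B_k|^2-\psi(m),\qquad 1\le k<K,$$

are i.i.d. centered log-gamma variables. The last block may involve the real variable $\omega_{n/2}$, so we take for $\eta_K$ a centered log-gamma variable independent of $Z$.

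*Negative moments.* We show that

$$\mathbb E|A_k|^{-3/2}+\mathbb E|B_k|^{-3/2}\le C,\qquad 1\le k\le K. \tag{5.4}$$

Fix $j\in J_k$ and $\zeta\in\mathbb C$ with $|\zeta|=1$. The linear form $\mathrm{Re}(\zeta d^X(x_j))$ corresponds in (5.2) to

$$V(x)=\tfrac12\big(\zeta D_j(x)+\overline{\zeta D_j(-x)}\big).$$

We have $\int|V|^2=\mathrm{var}\,\mathrm{Re}(\zeta d^Z(x_j))\ge1/4$, because $\omega_j$ alone contributes $1/4$. Since $w_k$ is even, Lemma 5.1 with the negative sign gives $\int|V|^2w_k^{-2}\le\int|D_j|^2w_k^{-2}\le C$. By the Cauchy–Schwarz inequality,

$$\mathrm{var}\,\mathrm{Re}\Big(\zeta\frac{d^X(x_j)}{\sqrt{f(y_k)}}\Big)=\int|V|^2w_k^2\ge\frac{(\int|V|^2)^2}{\int|V|^2w_k^{-2}}\ge c.$$

As $\zeta$ is arbitrary, each coordinate of $A_k$ or $B_k$ is a Gaussian vector of $\mathbb R^2$ with covariance matrix at least $cI$. Its density is thus bounded by $C$. Since $|z|^{-3/2}$ is integrable near the origin of $\mathbb R^2$, (5.4) follows.

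*Taking logarithms.* For $a,b>0$,

$$|\log a-\log b|=\log\Big(1+\frac{|a-b|}{a\wedge b}\Big)\le\frac53\Big(\frac{|a-b|}{a\wedge b}\Big)^{3/5}.$$

Apply this with $a=|A_k|$ and $b=|B_k|$, and use Hölder's inequality with exponents $5$ and $5/4$. By (5.3) and (5.4), for $k<K$,

$$\mathbb E(\epsilon_k-\eta_k)^2\le C\big(\mathbb E|A_k-B_k|^6\big)^{1/5}\big(\mathbb E|A_k|^{-3/2}+\mathbb E|B_k|^{-3/2}\big)^{4/5}\le Ck^{-6/5}.$$

For the last block, $\log^2a\le C(a^2+a^{-3/2})$ and $\mathbb E|A_K|^2\le2\mathbb E|A_K-B_K|^2+2m\le C$. With (5.4), this gives $\mathbb E(\epsilon_K-\eta_K)^2\le C$. Summing over $k$ proves (2.1). $\square$

### 5.2 Proof of Theorem 2

The risk depends only on the law of $X$, so we may use the coupling of Theorem 1. Fix $p\le p^*$, and put $b_q=|l-\Pi_ql|^2$ for $q\ge1$. Let $R_q$ be the orthogonal projection on the span of the deterministic vector $\Pi_ql-\Pi_pl$. Since the models are nested, $|\Pi_ql-\Pi_pl|^2=|b_p-b_q|$, and therefore

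$$2\langle\Pi_ql-\Pi_pl,\epsilon\rangle\le\tfrac12(b_p+b_q)+2|R_q\epsilon|^2. \tag{5.5}$$

By (3.1), $\hat p$ minimizes $|Y-\Pi_qY|^2+\kappa\sigma^2q$, and

$$|Y-\Pi_qY|^2=b_q+2\langle l-\Pi_ql,\epsilon\rangle+|\epsilon|^2-|\Pi_q\epsilon|^2.$$

Comparing $q=\hat p$ with $p$ and using (5.5), we get

$$\tfrac12b_{\hat p}\le\tfrac32b_p+\kappa\sigma^2p+|\Pi_{\hat p}\epsilon|^2+2|R_{\hat p}\epsilon|^2-\kappa\sigma^2\hat p.$$

Moreover $|\hat l_{\hat p}-l|^2=b_{\hat p}+|\Pi_{\hat p}\epsilon|^2$. With $G_q=3\Pi_q+4R_q$, this yields

$$|\hat l_{\hat p}-l|^2\le3b_p+2\kappa\sigma^2p+T,\qquad T=\max_{1\le q\le p^*}\big\{\epsilon^TG_q\epsilon-2\kappa\sigma^2q\big\}. \tag{5.6}$$

It remains to prove that $\mathbb ET\le C$. The matrices $G_q$ are deterministic and symmetric, and

$$0\le G_q\le7I,\qquad\mathrm{tr}\,G_q\le3q+7,\qquad\mathrm{tr}\,G_q^2\le70q.$$

Since $\kappa>3/2$, there is $s>0$ such that $2\kappa=(1+s)(3+s)$. We have

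$$\epsilon^TG_q\epsilon\le(1+s)\,\eta^TG_q\eta+7(1+s^{-1})|\epsilon-\eta|^2.$$

Setting $W_q=\eta^TG_q\eta-\sigma^2\,\mathrm{tr}\,G_q$, we obtain

$$T\le(1+s)\Big\{7\sigma^2+\sum_{q\ge1}(W_q-s\sigma^2q)^+\Big\}+7(1+s^{-1})|\epsilon-\eta|^2.$$

The last term has bounded expectation by Theorem 1. Lemma 5.2 below gives $\mathbb EW_q^6\le Cq^3$. Since $(w-a)^+\le w^6/a^5$ for $a>0$,

$$\sum_{q\ge1}\mathbb E(W_q-s\sigma^2q)^+\le C\sum_{q\ge1}q^{-2}\le C.$$

Hence $\mathbb ET\le C$, with a constant that does not depend on $p$ or $p^*$. Take expectations in (5.6), multiply by $2\pi/K$ and minimize over $p$. This is (3.2). $\square$

The lemma we used is a special case of the inequality of Whittle (1960).

**Lemma 5.2** *If $\eta_1,\dots,\eta_K$ are i.i.d. centered log-gamma variables and $G$ is a deterministic real symmetric matrix, then*

$$\mathbb E(\eta^TG\eta-\sigma^2\,\mathrm{tr}\,G)^6\le C(\mathrm{tr}\,G^2)^3.$$

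**Proof of Lemma 5.2** Let $\|\cdot\|_6$ be the norm of $L^6(\mathbb P)$. For martingale differences $\xi_k$, the inequality of Burkholder (1973) states that $\mathbb E(\sum\xi_k)^6\le C\,\mathbb E(\sum\xi_k^2)^3$. By Minkowski's inequality,

$$\Big\|\sum_k\xi_k\Big\|_6^2\le C\sum_k\|\xi_k\|_6^2. \tag{5.7}$$

The centered quadratic form is the sum of the martingale differences

$$\xi_k=G_{kk}(\eta_k^2-\sigma^2)+2\eta_k\sum_{j<k}G_{jk}\eta_j.$$

Independence and (5.7), applied to the inner sum, give $\|\xi_k\|_6^2\le C\sum_{j\le k}G_{jk}^2$. A second application of (5.7) finishes the proof. $\square$

### 5.3 Proof of Corollary 3.1

For $l^*=\sum_j\theta_jh_j$, we have $\|l-\Pi_pl\|_n\le\|\sum_{j\ge p}\theta_jh_j\|_n$.

Let $l^*\in\mathcal S(\beta,L)$. The vectors $h_0,\dots,h_{K-1}$ are orthonormal for $\|\cdot\|_n$. Also $\cos(Ky_k)=0$ and $\cos((2K\pm j)y_k)=-\cos(jy_k)$. Hence, for each integer $r\ge0$, the vectors $h_j$ with $rK\le j<(r+1)K$ are orthogonal, with squared norm at most $2$. Splitting the series into these blocks and using the Cauchy–Schwarz inequality gives, for $1\le p\le K$,

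$$\|l-\Pi_pl\|_n\le\sqrt2\,L\Big\{p^{-\beta}+K^{-\beta}\Big(\sum_{r\ge1}r^{-2\beta_*}\Big)^{1/2}\Big\}.$$

Take $p=\lceil n^{1/(2\beta+1)}\rceil$ in (3.2). This is at most $p^*\wedge K$ for large $n$, uniformly in $\beta\ge\beta_*$, and the first assertion follows.

If $l^*\in\mathcal A(\gamma,L)$, then $l^*$ and its derivative are bounded in terms of $\gamma$ and $L$. Thus (1.2) holds with some $M=M(\gamma,L)$. Moreover $\sum_{j\ge p}|\theta_j|\le L(1-e^{-2\gamma})^{-1/2}e^{-\gamma p}$. The choice $p=\lceil\log(n)/(2\gamma)\rceil$ in (3.2) gives the second assertion. $\square$

## References

[1] Y. Baraud. Model selection for regression on a fixed design. *Probability Theory and Related Fields*, 117:467–493, 2000.

[2] M.S. Bartlett. *An Introduction to Stochastic Processes*. Cambridge University Press, 1955.

[3] D.L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

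[4] Z.-G. Chen and E.J. Hannan. The distribution of periodogram ordinates. *Journal of Time Series Analysis*, 1:73–82, 1980.

[5] G. Faÿ. Moment bounds for non-linear functionals of the periodogram. arXiv:0807.5096, 2008.

[6] L. Giraitis, P.M. Robinson, and A. Samarov. Adaptive semiparametric estimation of the memory parameter. *Journal of Multivariate Analysis*, 72:183–207, 2000.

[7] C.M. Hurvich and W.W. Chen. An efficient taper for potentially overdifferenced long-memory time series. *Journal of Time Series Analysis*, 21:155–180, 2000.

[8] C.M. Hurvich, E. Moulines, and Ph. Soulier. The FEXP estimator for potentially non-stationary linear time series. *Stochastic Processes and their Applications*, 97:307–340, 2002.

[9] K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics*, 15:958–975, 1987.

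[10] E. Moulines and Ph. Soulier. Broadband log-periodogram regression of time series with long-range dependence. *Annals of Statistics*, 27:1415–1439, 1999.

[11] E. Moulines and Ph. Soulier. Data driven order selection for projection estimator of the spectral density of time series with long range dependence. *Journal of Time Series Analysis*, 21:193–218, 2000.

[12] P.M. Robinson. Log-periodogram regression of time series with long range dependence. *Annals of Statistics*, 23:1048–1072, 1995.

[13] Ph. Soulier. Adaptive estimation of the spectral density of a weakly or strongly dependent Gaussian process. *Mathematical Methods of Statistics*, 10, 2001.

[14] C. Velasco. Non-Gaussian log-periodogram regression. *Econometric Theory*, 16:44–79, 2000.

[15] P. Whittle. Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and its Applications*, 5:302–305, 1960.
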